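# Closed-Form Self-Supervised Learning Cannot Safely Discard a Single Direction, While SimCLR Needs to Keep Only One

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear network, several Self-Supervised Learning (SSL) methods reduce to eigenvalue problems. Balestriero and LeCun (2022) derive such closed forms for VICReg and BarlowTwins, and recommend high-rank representations when the pairwise relation may be misaligned with the downstream task. We show how far these results can be extended. Consider a binary task that is an exact affine function of $D$-dimensional inputs, except on an arbitrarily small constant fraction $\eta$ of the samples. We prove that (i) unless $\mathsf{NP}=\mathsf{RP}$, no deterministic polynomial-time method can always project to $D-1$ dimensions and leave the best linear probe noticeably better than chance; (ii) for randomized methods with constant success probability, the same holds at $0.99D$ dimensions; (iii) every minimizer of the linear SimCLR loss has probe error $O(\eta)$ at any fixed temperature, already in one dimension. The separation is therefore the largest possible, $D$ dimensions against one. It also follows that linear SimCLR has no efficiently computable closed form: at any width, it is hard even to improve noticeably on the collapsed representation.

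## 1 Introduction

SSL learns a representation from inputs $X$ and a matrix $G$ that records which samples are related. Balestriero and LeCun (2022) connect the main SSL losses to spectral embeddings of $G$. For a linear network $Z=XW$ they aim at closed-form parameters for any loss, and give them for VICReg and BarlowTwins (their Sections 3.3 and 5.2). For free embeddings, they argue that all methods solve a task aligned with $G$, and that VICReg is safer under misalignment because it can keep a high rank (their Sections 6.3 and 6.4). We ask whether a closed form and safety under misalignment can coexist in the linear regime.

Related theory mostly takes one of three routes: (i) relating contrastive losses to graph spectra (HaoChen et al., 2021; Johnson et al., 2023), (ii) solving linear and kernel models (Kiani et al., 2022; Simon et al., 2023; Chapman et al., 2024), or (iii) analyzing linear InfoNCE near the origin or on Gaussian mixtures (Ziyin et al., 2023; Bansal et al., 2024). Lower bounds are known for triplet constraints and for local search (Arvanitakis et al., 2026; Yan et al., 2025).

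The closest results come from learning theory. Guruswami and Raghavendra (2009) and Feldman et al. (2009) prove that it is NP-hard to find a halfspace of accuracy $\frac12+\epsilon$ when one of accuracy $1-\epsilon$ exists. Hardt and Moitra (2013) study a similar conflict between robustness and efficiency in subspace recovery. The halfspace results cover representations of width $K=1$, and extend to constant $K$ by enumerating probes. *We reach $K=D-1$, where the method only has to name one direction that can be thrown away.* To our knowledge, no such bound was known even for $K=D/2$. This answers three questions.

*Does high rank protect a closed-form method from a misspecified $G$?* Not in the worst case, unless the method keeps every input direction (Section 3).

*Is this a limit of linear representations themselves?* No. The SimCLR optimum is robust with a single output (Section 4.1).

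*Can the list of linear closed forms be completed with SimCLR?* No, not even approximately (Section 4.2).

Our contributions are the following.

1. **An optimal width lower bound for efficient methods.** Unless $\mathsf{NP}=\mathsf{RP}$, deterministic methods need $K=D$. Randomized methods cannot guarantee success probability $(K/D)^{\alpha}$ for any constant $\alpha$ (Theorem 1).
2. **A distribution-free guarantee for linear SimCLR.** Its error is linear in the amount of misspecification, at every width and temperature (Theorem 7).
3. **Inapproximability of linear SimCLR.** This holds for the two-class supervised $G$, where VICReg and BarlowTwins reduce to Linear Discriminant Analysis (Corollary 8).

All proofs are in Appendix A.

## 2 Notations and Background on Linear Self-Supervised Learning

**Data and relation matrix.** The rows of $X\in\mathbb Q^{N\times D}$ are $x_1,\dots,x_N$, with $N=2n\ge4$. Labels $y\in\{\pm1\}^N$ are always balanced. The supervised relation matrix $G_y$ has entry $1/(n-1)$ when $i\ne j$ and $y_i=y_j$, and $0$ otherwise. It determines $y$ up to sign.

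**Misspecification.** We call $(X,y)$ *$\eta$-realizable* if some affine $f^*$ satisfies $f^*(x_i)=y_i$ on at least $(1-\eta)N$ samples, which we call clean. One may view $\operatorname{sign}f^*$ as the true task, and $G_y$ as a relation that misplaces at most $\eta N$ samples. Accuracies on the true task and on $y$ differ by at most $\eta$.

**Useful representations.** A representation with rows $z_i$ is *$\epsilon$-useful* if some affine probe $f$ satisfies

$$\frac1N\#\{i:y_if(z_i)>0\}\ge\frac12+\epsilon\qquad\text{or}\qquad\frac1N\sum_i\min\{(y_i-f(z_i))^2,4\}\le1-\epsilon .$$

Constant probes achieve $\frac12$ and $1$, so this is a weak requirement. The probe need not be efficiently computable. The clipped error is at most $4\eta$ plus the mean-squared error on the clean samples, so our lower bound covers that criterion too.

**Efficient methods.** An *efficient method* is a polynomial-time algorithm, possibly randomized, that maps $(X,G)$ to $W\in\mathbb Q^{D\times K}$. Irrational outputs are also allowed if their range can be approximated to within $2^{-L}$ in time polynomial in $L$ and the input size. This includes eigenvector formulas with any efficient tie-breaking rule, preceded by any efficient cleaning of the data.

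**SimCLR.** Let $z_i=W^Tx_i+b\ne0$, $\hat z_i=z_i/\|z_i\|$ and $s_{ij}=\langle\hat z_i,\hat z_j\rangle$. For a row-stochastic $G$ with zero diagonal and a temperature $\tau=1/\beta$, the loss is

$$\mathcal L_G=\frac1N\sum_i\Big(\log\sum_{j\ne i}e^{\beta s_{ij}}-\beta\sum_jG_{ij}s_{ij}\Big).$$

The collapsed representation, in which all $\hat z_i$ coincide, has loss $\log(N-1)$.

**Linear algebra.** We write $\|u\|_0$ for the weight of $u$, its number of nonzero entries. We use the following fact repeatedly:

$$\text{an integer matrix of rank }r\text{ and norm at most }H\text{ has no singular value in }(0,H^{1-r}).\tag{1}$$

Indeed, the product of its nonzero squared singular values is a positive integer.

## 3 Efficient Methods Must Keep Every Direction Once $G$ Is Misspecified

We state the lower bound in Section 3.1. Section 3.2 builds a dataset on which only one direction is useful. Section 3.3 shows that a method able to discard directions would reveal it.

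### 3.1 The Lower Bound and Its Tightness

**Theorem 1.** *Fix $\eta,\epsilon,\alpha>0$ and widths $1\le K(D)\le D-1$. Suppose that an efficient method, given $(X,G_y)$ for any $\eta$-realizable $(X,y)$ with $D\ge2$, returns $W$ with $K(D)$ columns such that $XW$ is $\epsilon$-useful with probability at least $(K(D)/D)^\alpha$. Then $\mathsf{NP}=\mathsf{RP}$.* (Proof in Appendix A.5.)

In particular, the theorem excludes:

- discarding one direction deterministically, or with failure probability $O(1/D)$;
- discarding one percent of the directions with any constant success probability;
- keeping $D^{0.99}$ directions with success probability $1/\mathrm{poly}(D)$.

For accuracy, it remains true when the probe may be any Boolean function of a bounded number of halfspaces, such as a ReLU network with a bounded number of neurons. It also applies to any relation matrix that can be computed efficiently from $y$, such as a sparse graph of positive pairs.

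Neither $K<D$ nor $\eta>0$ can be dropped. At $K=D$ the identity map keeps $f^*$. At $\eta=0$, variance-constrained linear VICReg solves the task with $K=1$, because the only unit-variance signals with zero invariance loss are $\pm y$ up to a shift. Some condition on the success probability is also necessary.

**Proposition 2.** *For $\eta\le1/20$, an efficient randomized method discards a direction of any $\eta$-realizable dataset with $D\ge 2$ and retains probe accuracy at least $4/5$, with probability at least $1-20\eta$.* (Proof in Appendix A.6.)

### 3.2 Step 1: A Dataset on Which Only One Direction Is Useful

Hardness of finding a good halfspace does not suffice for Theorem 1. A method could keep one barely useful direction and lose all the accurate ones, after which we could not call it again. We need every useful probe to point almost exactly the same way.

Call a nonzero $c\in\{0,1\}^M$ *$\Gamma$-isolated* in a subspace $U\subseteq\mathbb R^M$ if $c\in U$ and every $u\in U\setminus\mathbb Rc$ has $\|u\|_0\ge\Gamma\|c\|_0$. We reduce from positive 1-in-3-SAT, which asks for an assignment with exactly one true variable in each given triple. It is NP-complete (Schaefer, 1978).

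**Lemma 3.** *For each constant $\Gamma$, a randomized polynomial-time algorithm maps a formula $\varphi$ to an integer $\kappa$ and integer equations for a subspace $U\subseteq\mathbb R^M$, with the following property. If $\varphi$ is satisfiable, then with inverse-polynomial probability $U$ has a $\Gamma$-isolated vector $c$ of weight $\kappa$, from which a satisfying assignment can be read.* (Proof in Appendix A.1.)

This lemma is a tool, and it has close relatives. Bhattiprolu et al. (2025) prove the version without uniqueness, and we follow their use of a random kernel and of a rank-two weight bound due to Austrin and Khot (2014). Kudria and Luo (2026) prove hardness under uniqueness promises for lattices and binary codes. We need uniqueness for Hamming weight over the reals, so we give a full proof.

From now on, fix $\delta\le\eta$ with $\delta<\epsilon/3$ and $1/\delta\ge2$ an integer. Let $c$ be $\Gamma$-isolated in $U$ with $\Gamma=2/\delta^2$.

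**Lemma 4.** *From $M$ and $\kappa$, one can compute $a_1,\dots,a_n\in\mathbb Z^M$ in time $\mathrm{poly}(M)$ such that:*

1. *$\langle c,a_i\rangle=0$ for at least $(1-\delta)n$ indices;*
2. *if $(u,b)\in U\times\mathbb R$ is not a multiple of $(c,0)$, then $\langle u,a_i\rangle+b=0$ for at most $2\delta n$ indices.*

(Proof in Appendix A.2.)

As in the classical reductions from equations to halfspaces (Arora et al., 1997), we split each point into two nearby samples with opposite labels. Let $E$ be the integer matrix with a row $(e,0)$ for each equation $e$ of $U$ and a row $(a_i,1)$ for each $i$. Set

$$H=\lceil\|E\|_F\rceil,\qquad\Lambda=16^{M^2},\qquad Q=2\Lambda H^MMn/\delta .$$

For a subspace $V\subseteq U$ with integer basis $P\in\mathbb Z^{M\times D}$, define the $2n$ samples

$$x_{i,y}=P^T(Qa_i+y\mathbf 1)\quad\text{with label }y,\qquad 1\le i\le n,\quad y=\pm1.\tag{2}$$

**Lemma 5.** *Suppose that $c\in V$. Then the dataset (2) is $\delta$-realizable. If $XW$ is $\epsilon$-useful, then $\operatorname{dist}(c,\operatorname{range}(PW))\le1/(2\Lambda)$.* (Proof in Appendix A.3.)

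### 3.3 Step 2: Discarding Directions Reveals the Useful One

Lemma 5 gives a smaller subspace that nearly contains $c$. To repeat the argument we need exact containment, with numbers that do not grow from round to round. Lattice reduction provides both. Grötschel et al. (1988) use it similarly to lower the dimension in the ellipsoid method.

**Lemma 6.** *Given a rational subspace $V'\subseteq\mathbb R^M$, one can compute in polynomial time at most $\dim V'$ integer vectors of norm at most $4^M$ whose span contains every $c\in\{0,1\}^M$ with $\operatorname{dist}(c,V')\le1/\Lambda$.* (Proof in Appendix A.4.)

The whole reduction is then the following loop.

```python
V = U
while dim(V) > 1:
    P = integer_basis(V)
    X, G = dataset(P)                       # Eq. (2)
    W = ssl_method(X, G)                    # discards a direction
    V = intersect(U, lattice_round(P @ W))  # Lemma 6
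return V                                    # the line through c
```

## 4 With a Linear Network SimCLR Recovers a Robust Classifier and Has No Closed Form

We first show that the SimCLR optimum has the guarantee that Theorem 1 denies to efficient methods. We then deduce that the optimum cannot be approximated.

### 4.1 One Output Dimension Is Enough

Here $G$ may be misspecified arbitrarily. We measure this by $\Delta=\frac1N\sum_{i,j}|G_{ij}-(G_y)_{ij}|$.

**Theorem 7.** *Suppose that some halfspace misclassifies at most $\eta N$ samples of $(X,y)$, with $\eta\le1/4$. Let $K\ge1$ and $\tau>0$, and let $(W,b)$ minimize $\mathcal L_G$ among encoders of width $K$, up to an additive error $\xi\ge0$. Put $m=\frac1N\sum_iy_i\hat z_i$. Then the probe $z\mapsto\langle m,z\rangle$ has error rate at most*

$$(1+2/\tau)\,(8\eta+2\Delta+\tau\xi).$$

(Proof in Appendix A.7.)

The bound does not depend on $D$, on a margin, or on the size of the corrupted inputs. Cosine normalization limits the influence of each sample, whereas one outlier can dominate a covariance matrix. For worst-case accuracy in the linear regime, the preference for VICReg is thus reversed at the level of global optima.

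### 4.2 Improving on Collapse Is Hard at Every Width

Let $\Phi(t)=\log(n-1+ne^{-2\beta t})$. The collapsed representation has loss $\Phi(0)$. Appendix A.7 shows that the minimum of $\mathcal L_{G_y}$ over all embeddings, linear or not, is $\Phi(1)\le\Phi(0)-1/(\tau+2)$.

**Corollary 8.** *Fix $\tau,\gamma>0$ and $0<\eta\le1/4$. Every $\eta$-realizable dataset has a linear encoder of width one with $\mathcal L_{G_y}\le\Phi(1)+8\eta/\tau$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds, with probability at least $1/2$ on every such dataset, a linear encoder of any width with $\mathcal L_{G_y}\le\Phi(0)-\gamma$.* (Proof in Appendix A.8.)

As $\eta,\gamma\to0$, the gap covers the whole interval between the perfect and the collapsed representation. Without cosine normalization, the loss at width $D+1$ is convex in the Gram matrix of the parameters. The normalization is therefore responsible for both the robustness and the hardness.

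## 5 Conclusions

In the linear regime, closed-form SSL solves an exactly realizable binary task with one dimension. After any constant amount of corruption, it needs all $D$ dimensions to guarantee an advantage over chance, unless $\mathsf{NP}=\mathsf{RP}$. The SimCLR optimum still needs only one, and so it cannot have an efficient closed form.

These are worst-case statements, and our hard datasets have exponentially small margins. Some smallness is necessary, since random projections preserve large margins (Arriaga and Vempala, 2006). We do not know whether inverse-polynomial margins suffice. For randomized methods that discard one direction, we also leave open the failure probabilities between $O(1/D)$ and $20\eta$.

# Supplementary Materials

## A Proofs of the Formal Statements

### A.1 Hiding an Isolated Vector (Lemma 3)

We first isolate one solution with random equations, in the spirit of Valiant and Vazirani (1986). We then create a gap of $5/4$ and amplify it.

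**Encoding.** Add unused variables so that the number $k$ of variables is a multiple of $5$ and at least $32$. Put $R=k^{200}$. Index coordinates by $(j,\sigma,\ell)\in[k]\times\{0,1\}\times[R]$, so that there are $M_0=2kR\le k^{202}$ of them. Block $j$ consists of the coordinates with first index $j$.

A *selection* is a $0/1$ vector with exactly one $1$ in each block. Its indices $\sigma$ spell an assignment. Let $F$ be the set of selections whose assignment satisfies $\varphi$. If $\varphi$ has $s\in[1,2^k]$ solutions, then $|F|=sR^k$.

**Random equations.** Let $A$ be an $h\times M_0$ matrix with independent entries distributed as $\mathrm{Bin}(2B,\frac12)-B$, where $B=k^9$. A sum of $j$ entries has its largest atom at $0$, of mass $p_j=\binom{2Bj}{Bj}4^{-Bj}$.

The sequence $\sqrt r\binom{2r}r4^{-r}$ has consecutive ratios $(2r+1)/(2\sqrt{r(r+1)})>1$, and increases from $1/2$ to $1/\sqrt\pi$. Writing $p=p_k$, we get

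$$k^{-5.2}\le\tfrac12k^{-5}\le p\le k^{-5},\qquad p_1\le k^{-4.5},\qquad p_j\le p\sqrt{k/j}\quad(1\le j\le k).$$

Let $h$ be the least integer with $\mu:=|F|p^h\le1/4$, so that $\mu>p/4$. Since $p^h\le R^{-k}$, we have $h\ge200k/5.2\ge38k$. Since $2^kk^{200k}k^{-205k}\le1/4$, we have $h\le41k$. The algorithm guesses $h$ uniformly in $[41k]$, and we condition on a correct guess.

**Exactly one selection survives.** Each $c\in F$ lies in $\ker A$ with probability $p^h$. Suppose that $c'\in F$ differs from $c$ in $j\ge1$ blocks. Conditioning on the columns selected by $c$ gives

$$\Pr[Ac'=0\mid Ac=0]\le p_j^h\le p^h(k/j)^{h/2}\le p^hk^{41(k-j)}.$$

The last step uses $h/2\le41(k-1)$ and the convexity bound $\log(k/j)\le\frac{k-j}{k-1}\log k$.

There are at most $s\binom kjR^j$ such $c'$. Given $Ac=0$, the expected number of other survivors is therefore at most

$$sp^h(R+k^{41})^k=\mu(1+k^{-159})^k\le2\mu\le\tfrac12 .$$

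Summing over $c$, we find that $|F\cap\ker A|=1$ with probability at least $\mu/2\ge k^{-5}/16$.

**The kernel has no small supports.** A column of $A$ lies in a fixed subspace of dimension $d$ with probability at most $p_1^{h-d}$, because on that subspace some $d$ coordinates determine the others.

Let $r\in\{1,2\}$. If $r$ independent vectors of $\ker A$ are supported on a set of $0.8rk$ coordinates, those columns can be ordered so that the last $r$ lie in the span of the others. A union bound over ordered tuples bounds the probability of this event by

$$M_0^{0.8rk}\,p_1^{r(h-1.6k)}\le k^{(161.6-163.8)rk}\le k^{-2k}.$$

So, with probability at least $k^{-5}/32$, all of the following hold:

- $F\cap\ker A$ consists of a single vector $c_0$;
- every nonzero vector of $\ker A$ has weight greater than $0.8k$;
- any two independent vectors of $\ker A$ have joint support larger than $1.6k$.

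**A gap of $5/4$.** Let $U_0$ consist of the $u\in\ker A$ that satisfy two sets of linear conditions. First, all block sums equal a common value $\lambda(u)$. Second, for each clause, the sum of $u_{j,1,\ell}$ over its three variables $j$ and all $\ell$ equals $\lambda(u)$.

Let $U_1$ consist of the symmetric matrices $T$ whose rows lie in $U_0$ and which satisfy $T_{ab}=0$ for distinct $a,b$ in the same block. It contains $c_0c_0^T$, which has weight $k^2$.

If $T\in U_1$ has rank one, then $T=\pm uu^T$, where $u\in U_0$ is nonzero and has at most one nonzero entry per block. Hence $\lambda(u)\ne0$ and $u/\lambda(u)\in F\cap\ker A$. So $T$ is a multiple of $c_0c_0^T$.

If $T$ has rank at least two, it has two independent columns, and thus more than $1.6k$ nonzero rows. Each such row has weight greater than $0.8k$, so $\|T\|_0>1.28k^2$. Therefore $c_0c_0^T$ is $\frac54$-isolated in $U_1$.

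**Amplification.** Let $c$, with support $S$ of size $w$, be $g$-isolated in a subspace $U'$, where $g>1$. We claim that $cc^T$ is $(2g-1)$-isolated in the space of symmetric matrices with all rows in $U'$. Let $T$ be such a matrix. There are three cases.

1. *Some $T_{ab}\ne0$ with $a,b\notin S$.* Column $b$ is not a multiple of $c$, so it has at least $gw$ nonzero entries. Each corresponding row is nonzero at $b\notin S$, and so has weight at least $gw$. Thus $\|T\|_0\ge g^2w^2\ge(2g-1)w^2$.
2. *Case 1 fails, but some column $b\notin S$ is nonzero.* That column is supported in $S$, so it is a nonzero multiple of $c$. Every row indexed by $S$ is then nonzero at $b$. It has at least $gw$ nonzero entries, of which at least $(g-1)w$ lie outside $S$. By symmetry, the rows outside $S$ contain at least $(g-1)w^2$ further nonzero entries. Thus $\|T\|_0\ge(2g-1)w^2$.
3. *$T$ is supported in $S\times S$.* Every row is a multiple of $c$, and symmetry makes $T$ a multiple of $cc^T$.

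Each application doubles $g-1$ and squares the ambient dimension. A constant number of applications reaches $\Gamma$, with polynomially many explicit integer equations. The final vector is a tensor power of $c_0$. Its weight $\kappa$ is a known power of $k$, and its diagonal is $c_0$. ∎

### A.2 Sample Points (Lemma 4)

Take a prime $q\in[M/\delta,2M/\delta]$. Put $L=\lfloor\delta q/\kappa\rfloor\ge1$ and $\rho=L/q\in[\delta/(2\kappa),\delta/\kappa]$. For each of the $n=q^3$ triples $(r,s,\theta)\in[q]^3$, let

$$I=\{j\in[M]:(rj+s\bmod q)<L\}.$$

The corresponding point $a$ has $j$-th coordinate $\theta^j$ if $j\in I$, and $0$ otherwise. For a uniform triple, the events $j\in I$ are pairwise independent and have probability $\rho$.

The set $I$ meets the support of $c$ with probability at most $\rho\kappa\le\delta$. This proves the first claim.

For the second, write $\langle u,a\rangle+b=b+\sum_{j\in I}u_j\theta^j$. If $b\ne0$, this polynomial in $\theta$ is nonzero for every $I$. If $b=0$, then $u\notin\mathbb Rc$, so $|I\cap\operatorname{supp}u|$ has mean at least $\rho\Gamma\kappa\ge1/\delta$. Its variance is at most its mean. By Chebyshev's inequality, the polynomial is identically zero with probability at most $\delta$. A nonzero polynomial of degree at most $M$ vanishes for at most $M\le\delta q$ values of $\theta$. ∎

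### A.3 Every Useful Probe Points Along $c$ (Lemma 5)

Choose $w$ with $Pw=c/\kappa$. Then $\langle w,x_{i,y}\rangle=y$ whenever $\langle c,a_i\rangle=0$, which proves realizability.

An affine probe on $XW$ takes the value $o_i+yt$ on sample $(i,y)$, where

$$o_i=Q\langle u,a_i\rangle+b,\qquad t=\langle u,\mathbf 1\rangle,\qquad u\in\operatorname{range}(PW).$$

Constant probes are not useful, so we may assume $u\ne0$. Say that the probe *resolves* pair $i$ if $\delta|o_i|\le|t|$.

**A useful probe resolves many pairs.** On an unresolved pair, the two predictions are nonzero and have the same sign, so exactly one is correct. If either squared error is clipped, the average clipped error of the pair is at least $2$. Otherwise it equals

$$(1-t)^2+o_i^2\ge(1-t)^2+t^2/\delta^2\ge\frac1{1+\delta^2}\ge1-\delta .$$

If at most $2\delta n$ pairs are resolved, the accuracy is thus at most $\frac12+\delta$, and the clipped error is at least $1-3\delta$. Since $3\delta<\epsilon$, a useful probe resolves more than $2\delta n$ pairs.

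**Resolving many pairs fixes the direction.** Rescaling $(u,b)$ does not change which pairs are resolved, so take $\|u\|=1$. Obtain $E'$ from $E$ by deleting the rows of unresolved pairs. Lemma 4 gives $\ker E'\subseteq\mathbb R(c,0)$.

The vector $v=(u,b/Q)$ satisfies the equations of $U$. Each remaining entry of $E'v$ has absolute value $|o_i|/Q\le\sqrt M/(\delta Q)$. By (1),

$$\operatorname{dist}(u,\mathbb Rc)\le\operatorname{dist}(v,\ker E')\le H^M\|E'v\|\le\frac{H^M\sqrt{nM}}{\delta Q}.$$

Finally, $\operatorname{dist}(c,\mathbb Ru)=\|c\|\operatorname{dist}(u,\mathbb Rc)\le H^MM\sqrt n/(\delta Q)\le1/(2\Lambda)$. ∎

### A.4 Exact Rounding of a Subspace (Lemma 6)

We use the following result of Lenstra et al. (1982). Given a rational lattice, one can compute in polynomial time a basis $b_1,\dots,b_M$ whose Gram–Schmidt vectors $b_j^*$ satisfy $\|b_i\|\le2^{(j-1)/2}\|b_j^*\|$ for all $i\le j$.

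Let $\Pi$ be the orthogonal projector onto $V'^\perp$, which is rational. Apply the result to the lattice $\{(z,\Lambda\Pi z):z\in\mathbb Z^M\}$. Return the parts $z$ of those basis vectors that have norm at most $4^M$.

If $c\in\{0,1\}^M$ is nonzero and within $1/\Lambda$ of $V'$, its lattice vector has norm at most $\sqrt{M+1}\le2^M$. Let $j$ be the last index with a nonzero coefficient in its expansion. Then $\|b_j^*\|\le2^M$, so $b_1,\dots,b_j$ are all kept. Thus $c$ lies in the returned span.

It remains to count the returned vectors. They are the independent columns of an integer matrix $C$, with $\|C\|\le8^M$ and $\|\Pi C\|\le8^M/\Lambda$. By (1),

$$\sigma_{\min}(C)\ge8^{-M(M-1)}>8^M/\Lambda .$$

Hence $C-\Pi C$ has independent columns. They lie in $V'$, so there are at most $\dim V'$ of them. ∎

### A.5 The Lower Bound (Theorem 1)

Given $\varphi$, apply Lemma 3 and run the loop of Section 3.3. Abort if the method exceeds its time bound or returns a matrix of the wrong shape.

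**Running time.** By Lemma 6, a round that starts in dimension $D$ ends in dimension at most $K(D)<D$, whether or not $XW$ is useful. There are thus at most $M$ rounds. Each new $V$ is determined by the equations of $U$ and by integer vectors of norm at most $4^M$. Gaussian elimination gives it an integer basis whose bit length is bounded by one fixed polynomial, independent of the round. The number $Q$ and the points $a_i$ also have polynomial bit length.

**Success probability.** Suppose that $U$ has the isolated vector $c$. We show by induction on $D$ that, starting from any $V\ni c$ of dimension $D$, the loop returns $\mathbb Rc$ with probability at least $D^{-\alpha}$. This is clear for $D=1$.

For $D\ge2$, the dataset is $\eta$-realizable by Lemma 5. The method therefore returns a useful $W$ with probability at least $(K(D)/D)^\alpha$. In that event, Lemmas 5 and 6 show that the next subspace contains $c$. The probability of success is then at least

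$$(K(D)/D)^\alpha\,K(D)^{-\alpha}=D^{-\alpha}.$$

From the final line we read off an assignment, and we accept only if it satisfies $\varphi$. Satisfiable formulas are accepted with inverse-polynomial probability, and unsatisfiable ones never. Repetition gives $\mathsf{NP}=\mathsf{RP}$. ∎

**Irrational outputs.** Suppose that we compute a rational $\widetilde W$ of the same width such that every unit vector of $\operatorname{range}(W)$ is within $2^{-L}$ of $\operatorname{range}(\widetilde W)$. By (1), the condition number of $P$ is at most $\|P\|^M$. Replacing $W$ by $\widetilde W$ increases the distance in Lemma 5 by at most $\sqrt M\|P\|^M2^{-L}$. This is below $1/(2\Lambda)$ for a polynomial $L$, so Lemma 6 still applies.

**Nonlinear probes.** A Boolean function of $J$ halfspaces can distinguish the two samples of a pair only if one of its nonconstant halfspaces resolves that pair. Choose $\delta<\epsilon/J$ as well. Accuracy $\frac12+\epsilon$ requires distinguishing at least $2\epsilon n$ pairs, so one halfspace resolves more than $2\delta n$ pairs. The second half of Appendix A.3 applies to it unchanged.

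### A.6 Discarding One Direction at Random (Proposition 2)

Suppose first that $x_i\ne x_j$ for at least a tenth of the positive pairs $(i,j)$. Draw one such pair uniformly, and let the columns of $W$ span $(x_i-x_j)^\perp$. At most a fraction $2\eta$ of all positive pairs contain a sample that is not clean. With probability at least $1-20\eta$, both samples are clean, and then the weight vector of $f^*$ lies in the range of $W$.

Otherwise, more than $4/5$ of the positive pairs in each class consist of equal points. Each class then has a single point that accounts for more than $4/5$ of its samples. Each of these two points is the input of a clean sample, so they are distinct. Projecting onto their difference gives accuracy at least $4/5$. ∎

### A.7 Robustness of SimCLR (Theorem 7)

Since $|s_{ij}|\le1$, we have $|\mathcal L_G-\mathcal L_{G_y}|\le\beta\Delta$. The encoder therefore minimizes $\mathcal L_{G_y}$ up to $\xi+2\beta\Delta$.

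**Lower bound for any embedding.** We use Jensen's inequality as in Arora et al. (2019). Let $\mu_\pm$ be the class means of the $\hat z_i$, so that $m=(\mu_+-\mu_-)/2$. The average similarity of sample $i$ to the rest of its class is

$$p_i=\frac{n\langle\hat z_i,\mu_{y_i}\rangle-1}{n-1}\le\langle\hat z_i,\mu_{y_i}\rangle .$$

Its average similarity to the other class is $q_i=\langle\hat z_i,\mu_{-y_i}\rangle$. Hence $p_i-q_i\le2y_i\langle m,\hat z_i\rangle$. Applying Jensen's inequality within each class, the $i$-th term of the loss satisfies

$$\log\sum_{j\ne i}e^{\beta(s_{ij}-p_i)}\ge\log\big(n-1+ne^{-\beta(p_i-q_i)}\big)\ge\Phi(y_i\langle m,\hat z_i\rangle).\tag{3}$$

The function $\Phi$ is decreasing. So every term is at least $\Phi(1)$, with equality for the embedding $z_i=y_i$. Every misclassified sample contributes at least $\Phi(0)$, and

$$\Phi(0)-\Phi(1)=-\log\Big(1-\frac{n(1-e^{-2\beta})}{2n-1}\Big)\ge\frac{1-e^{-2\beta}}2\ge\frac\beta{1+2\beta}.$$

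If the probe has error rate $\mathrm{err}$, it follows that

$$\mathcal L_{G_y}\ge\Phi(1)+\frac{\beta}{1+2\beta}\,\mathrm{err}.\tag{4}$$

**Upper bound from a halfspace.** Shift the given halfspace slightly so that no sample lies on its boundary. Use its affine function as the first output, and set all other outputs to zero. Then every $s_{ij}$ is $\pm1$.

Let $e_\pm$ be the numbers of errors in the two classes. The number of ordered positive pairs with $s_{ij}=-1$ is $2\sum_\pm e_\pm(n-e_\pm)\le2\eta N(n-1)$. Hence $\frac1N\sum_i(1-p_i)\le4\eta$.

The two predicted classes have sizes $n(1\pm v)$ with $|v|\le2\eta$, so

$$\frac1N\sum_i\sum_{j\ne i}e^{\beta(s_{ij}-1)}=n-1+ne^{-2\beta}+nv^2(1-e^{-2\beta}).$$

By concavity of the logarithm, this encoder has loss at most

$$4\beta\eta+\Phi(1)+\frac n{n-1}\,2\beta v^2\le\Phi(1)+4\beta\eta+16\beta\eta^2\le\Phi(1)+8\beta\eta .\tag{5}$$

Combining (4) and (5) gives $\frac\beta{1+2\beta}\,\mathrm{err}\le8\beta\eta+2\beta\Delta+\xi$, which is the claim. ∎

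### A.8 Hardness of Improving on Collapse (Corollary 8)

The first claim is (5). For the second, suppose that an encoder $(W,b)$ has loss at most $\Phi(0)-\gamma$. The function $\Phi$ is convex and $|\Phi'|\le2\beta$. Averaging (3) gives

$$\mathcal L_{G_y}\ge\Phi(\|m\|^2)\ge\Phi(0)-2\beta\|m\|^2,$$

so $\|m\|^2\ge\gamma\tau/2$.

We now round with a random hyperplane (Goemans and Williamson, 1995). For a standard Gaussian vector $g$, let $r(g)=\frac1N\sum_iy_i\operatorname{sign}\langle g,\hat z_i\rangle$. Then $\mathbb E[g\,r(g)]=\sqrt{2/\pi}\,m$. Taking the inner product with $m/\|m\|$ and applying Cauchy–Schwarz yields

$$\mathbb E\,r(g)^2\ge\frac2\pi\|m\|^2\ge2\sigma,\qquad\text{where }\sigma=\frac{\gamma\tau}{2\pi}.$$

Since $r^2\le1$, we have $r(g)^2\ge\sigma$ with probability at least $\sigma$. The $\hat z_i$ are unit vectors, so rounding $g$ to polynomially many bits changes no sign, except with exponentially small probability.

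The best of $O(1/\sigma)$ trials therefore has $|r(g)|\ge\sqrt\sigma$ with probability at least $1/2$. In that event the width-one representation $XWg$ is $(\sqrt\sigma/2)$-useful. This gives an efficient method with $K(D)=1$ and success probability at least $1/4\ge D^{-2}$. Theorem 1 then implies $\mathsf{NP}=\mathsf{RP}$. ∎
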